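\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[A Short Analysis of Lipschitz-Free Mirror Descent]{A Short Analysis of Lipschitz-Free Mirror Descent for Relatively Strongly Convex Functions with Exact and Inexact Subgradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short self-contained proof of the estimates of Alkousa and Stonyakin for mirror descent on relatively strongly convex functions that need not be Lipschitz continuous. At each iteration we average two lower bounds for the objective and observe that the average is the function minimized by the method. This one induction covers exact subgradients, relative errors and absolute errors, with the original step sizes and constants. No recursion for the distance to the solution is derived, and no sum is telescoped.
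\end{abstract}

\maketitle

\section{Introduction}

The subgradient method for non-smooth convex minimization goes back to Shor \cite{Shor}. Its non-Euclidean version, mirror descent, is due to Nemirovsky and Yudin \cite{NY} and is usually written in the proximal form of \cite{BT}. For strongly convex objectives with bounded subgradients, a weighted average of the first $N$ iterates has error $\mathcal{O}(1/N)$. This was shown in \cite{LSB} for the projected subgradient method and in \cite{NL} for mirror descent. Lu \cite{Lu} obtained the same rate for relatively continuous functions that are relatively strongly convex in the sense of \cite{LFN}.

A uniform bound on the subgradients may be very large or may not exist. It is therefore useful to have Lipschitz-free estimates, which involve only the subgradients at the iterates. A Euclidean estimate of this kind is \cite[Theorem 8]{Ablaev}. Alkousa and Stonyakin proved it for mirror descent \cite[Theorem 3.1]{AS} and extended it to subgradients with relative or absolute errors \cite[Theorem 4.1]{AS}.

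The proofs in \cite{Ablaev,AS,LSB,Lu,NL} share one plan. They derive a recursion for the distance to the solution, rescale it so that consecutive terms cancel, and sum. The shortest non-Euclidean version known to us is the proof of \cite[Theorem 4.2]{Lu}. For inexact subgradients, \cite{AS} goes through the plan a second time.

Another line of work follows a model of the objective in place of a distance. It includes Nesterov's estimate sequences \cite{Nesterov}, the averaging of quadratic lower bounds for smooth functions by Drusvyatskiy, Fazel and Roy \cite{DFR}, and the analyses of subgradient methods by Ito \cite{Ito} and by Grimmer and Li \cite{GL}. We borrow the idea of averaging lower bounds from these works. From Devolder, Glineur and Nesterov \cite{DGN} we borrow the idea that an inexact gradient still gives a valid lower bound, with half the strong convexity parameter.

In this paper, we use these two ideas to reduce both theorems of \cite{AS} to one lemma, whose proof consists of two displayed lines and their justification. The exact theorem is a special case of the lemma followed by Jensen's inequality. The inexact theorem needs one more completed square. The estimates themselves are not new; our contribution is the simpler proof.

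Section~\ref{sect_basics} fixes the notation. Section~\ref{sect_exact} contains the lemma and the exact case, and Section~\ref{sect_inexact} treats inexact subgradients. In Section~\ref{sect_comparison} we say which steps of the earlier proofs have been removed and which remain.

\section{Fundamentals}\label{sect_basics}

Let $Q$ be a compact convex subset of a finite-dimensional normed space $(\mathbf{E},\|\cdot\|)$, and let $\|\cdot\|_*$ be the dual norm on $\mathbf{E}^*$. The Bregman divergence of a differentiable function $\varphi$ on $Q$ is
\[
    V_{\varphi}(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle .
\]
It depends linearly on $\varphi$ and vanishes when $\varphi$ is affine.

We fix a differentiable $1$-strongly convex prox-function $\psi$ on $Q$, so that $V_\psi(x,y)\geq\frac12\|x-y\|^2$. For $p\in\mathbf{E}^*$ and $\lambda>0$ we have Young's inequality in the form
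\begin{equation}\label{young}
    \langle p,x-y\rangle+\lambda V_\psi(x,y)\geq-\frac{\|p\|_*^2}{2\lambda}\qquad\forall x,y\in Q.
\end{equation}
Indeed, with $r=\|x-y\|$ the left side is at least $\frac{\lambda}{2}r^2-\|p\|_*r$, and we complete the square.

The problem under study is
\begin{equation}\label{problem}
    \min_{x\in Q}f(x),
\end{equation}
and $x_*$ denotes its solution. The convex function $f:Q\to\mathbb{R}$ is assumed to be relatively $\mu$-strongly convex, with $\mu>0$. This means that its subgradients $\nabla f(y)\in\partial f(y)$ satisfy
\begin{equation}\label{rsc}
    f(x)\geq f(y)+\langle\nabla f(y),x-y\rangle+\mu V_\psi(x,y)\qquad\forall x,y\in Q.
\end{equation}

For a sequence $z_1,z_2,\ldots$ of numbers or vectors, we write
\[
    \widehat z_k=\frac{2}{k(k+1)}\sum_{j=1}^k j\,z_j\quad(k\geq1),\qquad \widehat z_0=0 .
\]
Equivalently, $\widehat z_k$ is the running average
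\begin{equation}\label{average}
    \widehat z_k=(1-\tau_k)\,\widehat z_{k-1}+\tau_k z_k,\qquad\text{where}\quad\tau_k=\frac{2}{k+1}.
\end{equation}

\section{Lipschitz-free mirror descent with exact information}\label{sect_exact}

We state the method with arbitrary directions $p_k$, so that it can be used again in Section~\ref{sect_inexact}.

\begin{algorithm}[!ht]
\caption{Mirror descent with directions $p_k$.}\label{alg}
\begin{algorithmic}[1]
    \REQUIRE $x_1\in Q$, $N\geq1$, positive step sizes $\gamma_1,\ldots,\gamma_N$.
    \FOR{$k=1,\ldots,N$}
    \STATE Receive $p_k\in\mathbf{E}^*$.
    \STATE $x_{k+1}=\arg\min_{x\in Q}\big\{\langle p_k,x\rangle+\frac{1}{\gamma_k}V_\psi(x,x_k)\big\}$.
    \ENDFOR
\end{algorithmic}
\end{algorithm}

The following lemma turns lower bounds at the individual iterates into one lower bound centered at the newest iterate.

\begin{lemma}\label{lem}
Let $\nu>0$, and run Algorithm~\ref{alg} with $\gamma_k=\tau_k/\nu$. Suppose that the numbers $a_1,\ldots,a_N$ satisfy
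\begin{equation}\label{input}
    f(x)\geq a_k+\langle p_k,x-x_k\rangle+\nu V_\psi(x,x_k)\qquad\forall x\in Q,
\end{equation}
and put $b_k=a_k-\frac{\gamma_k}{2}\|p_k\|_*^2$. Then, for $k=1,\ldots,N$,
\begin{equation}\label{output}
    f(x)\geq\widehat b_k+\nu V_\psi(x,x_{k+1})\qquad\forall x\in Q.
\end{equation}
In particular, $f(x_*)\geq\widehat b_N$.
\end{lemma}

\begin{proof}
We use induction on $k$. Average \eqref{output} for $k-1$ and \eqref{input} with weights $1-\tau_k$ and $\tau_k$. (For $k=1$ the first weight is zero, so only \eqref{input} is used.) This gives
\begin{equation}\label{model}
    f(x)\geq m(x):=(1-\tau_k)\widehat b_{k-1}+\tau_k\Big[a_k+\langle p_k,x-x_k\rangle+\frac{1}{\gamma_k}V_\psi(x,x_k)\Big].
\end{equation}
By \eqref{young} the bracket is at least $b_k$, so $m\geq\widehat b_k$ on $Q$. By the definition of the method, $x_{k+1}$ minimizes $m$ over $Q$, so the derivative of $m$ at $x_{k+1}$ towards any $x\in Q$ is nonnegative. Finally, $m-\nu\psi$ is affine, so $V_m=\nu V_\psi$. Hence
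\begin{equation}\label{recenter}
    m(x)=\underbrace{m(x_{k+1})}_{\geq\,\widehat b_k}+\underbrace{\langle\nabla m(x_{k+1}),x-x_{k+1}\rangle}_{\geq\,0}+\nu V_\psi(x,x_{k+1}),
\end{equation}
which proves \eqref{output}.
\end{proof}

For exact subgradients, we obtain the following result.

\begin{theorem}[{\cite[Theorem 3.1]{AS}}]\label{theo_exact}
Let $f$ be relatively $\mu$-strongly convex on $Q$. Apply Algorithm~\ref{alg} to problem \eqref{problem} with $p_k=\nabla f(x_k)$ and $\gamma_k=\frac{2}{\mu(k+1)}$. Then
\begin{equation}\label{exact}
    f(\widehat x_N)-f(x_*)\leq\frac{2}{\mu N(N+1)}\sum_{k=1}^N\frac{k\,\|\nabla f(x_k)\|_*^2}{k+1}.
\end{equation}
If in addition $f$ is $M_f$-Lipschitz, in the sense that $\|\nabla f(x_k)\|_*\leq M_f$ for all $k$, then $\mathcal{O}\big(M_f^2/(\mu\varepsilon)\big)$ iterations suffice for $f(\widehat x_N)-f(x_*)\leq\varepsilon$.
\end{theorem}

\begin{proof}
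By \eqref{rsc}, Lemma~\ref{lem} applies with $\nu=\mu$ and $a_k=f(x_k)$. It gives
\[
    f(x_*)\geq\frac{2}{N(N+1)}\sum_{k=1}^N k\left(f(x_k)-\frac{\|\nabla f(x_k)\|_*^2}{\mu(k+1)}\right),
\]
and Jensen's inequality yields \eqref{exact}. In the Lipschitz case the right side of \eqref{exact} is at most $\frac{2M_f^2}{\mu(N+1)}$, which is at most $\varepsilon$ once $N+1\geq\frac{2M_f^2}{\mu\varepsilon}$.
\end{proof}

\begin{remark}
The Lipschitz condition is used in \cite{AS} in the same sense, as a bound on the chosen subgradients. Some such convention is needed at the boundary of $Q$. For example, take $Q=[-1,1]$, $\psi(x)=\frac12x^2$, $f(x)=\frac12(x-\frac12)^2$, $\mu=1$ and $x_1=1$. The numbers $\pm(k+1)$ are subgradients of $f:Q\to\mathbb{R}$ at $\pm1$. If they are used at step $k$, the iterates alternate between $1$ and $-1$, and $\widehat x_N\to0\neq x_*$.
\end{remark}

\begin{remark}\label{rem_steps}
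The proof of Lemma~\ref{lem} never uses the formula for $\tau_k$. It works unchanged whenever $\tau_1=1$ and $0<\tau_k\leq1$, with averages defined by the recursion in \eqref{average}. Thus, for all such step sizes $\gamma_k=\tau_k/\mu$, the error at the running average of the iterates is at most the running average of $\frac{\gamma_k}{2}\|\nabla f(x_k)\|_*^2$. For Euclidean estimates with general step sizes, see \cite{GL}.
\end{remark}

\section{Lipschitz-free mirror descent with inexact information}\label{sect_inexact}

Suppose now that the method receives a vector $\widetilde\nabla f(x_k)$ with
\begin{equation}\label{error}
    \|\widetilde\nabla f(x_k)-\nabla f(x_k)\|_*\leq A_k .
\end{equation}
The error is called relative if $A_k=\alpha\|\nabla f(x_k)\|_*$ with $\alpha\in[0,1)$, and absolute if $A_k=\Delta\geq0$. Lemma~\ref{lem} does not ask that $p_k$ be a subgradient, so we only have to check its hypothesis.

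\begin{theorem}[{\cite[Theorem 4.1]{AS}}]\label{theo_inexact}
Let $f$ be relatively $\mu$-strongly convex on $Q$. Apply Algorithm~\ref{alg} to problem \eqref{problem} with $p_k=\widetilde\nabla f(x_k)$ and $\gamma_k=\frac{4}{\mu(k+1)}$.
\begin{enumerate}
\item For relative errors,
\begin{equation}\label{relative}
\begin{split}
    f(\widehat x_N)-f(x_*)&\leq\frac{4(1+\alpha)^2}{\mu N(N+1)}\sum_{k=1}^N\|\nabla f(x_k)\|_*^2\\
    &\quad+\frac{2\alpha^2}{\mu N(N+1)}\sum_{k=1}^N k\,\|\nabla f(x_k)\|_*^2 .
\end{split}
\end{equation}
\item For absolute errors,
\begin{equation}\label{absolute}
    f(\widehat x_N)-f(x_*)\leq\frac{4}{\mu N(N+1)}\sum_{k=1}^N\big(\Delta+\|\nabla f(x_k)\|_*\big)^2+\frac{\Delta^2}{\mu}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{young} and \eqref{error},
\[
    \langle\nabla f(x_k)-p_k,x-x_k\rangle+\frac{\mu}{2}V_\psi(x,x_k)\geq-\frac{A_k^2}{\mu}\qquad\forall x\in Q.
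\]
Together with \eqref{rsc}, this gives \eqref{input} with $\nu=\mu/2$ and $a_k=f(x_k)-A_k^2/\mu$. Since $\gamma_k=\tau_k/\nu$, Lemma~\ref{lem} and Jensen's inequality show that
\[
    f(\widehat x_N)-f(x_*)\leq\frac{2}{\mu N(N+1)}\sum_{k=1}^N\left(\frac{2k}{k+1}\|p_k\|_*^2+kA_k^2\right).
\]
Now use $\frac{k}{k+1}\leq1$ and $\|p_k\|_*\leq\|\nabla f(x_k)\|_*+A_k$. The two choices of $A_k$ give \eqref{relative} and \eqref{absolute}.
\end{proof}

\begin{remark}
Let $R_N$ be the right side of \eqref{exact}, \eqref{relative} or \eqref{absolute}. Since $0\in\partial f(x_*)$, inequality \eqref{rsc} gives $\|\widehat x_N-x_*\|^2\leq2R_N/\mu$. These are the estimates with respect to the variable in \cite{AS}. Keeping the last term of \eqref{output} also gives $\|x_{N+1}-x_*\|^2\leq2R_N/\nu$, where $\nu=\mu$ in the exact case and $\nu=\mu/2$ in the inexact case.
\end{remark}

\section{Comparison with earlier proofs}\label{sect_comparison}

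The methods and the estimates are those of \cite{AS}, where numerical experiments can be found. Here we compare the proofs.

Lu's Theorem 4.2 in \cite{Lu} is stated with a uniform constant, but its proof gives \eqref{exact} if the individual subgradient norms are kept. That proof quotes the three-point property of the Bregman step (see \cite{CT} and \cite[Lemma 4.1]{Lu}) and combines it with Young's inequality to get a one-step recursion. It then inserts strong convexity, substitutes the step size, multiplies by $k$, telescopes, and applies Jensen's inequality. It allows unbiased random errors, but not the errors \eqref{error}. For these, the proof in \cite{AS} sets up a new recursion with an error term and telescopes again.

The proof above is simpler in two respects. First, the two inequalities being averaged contain the same term $\nu V_\psi(x,x_k)$. Its coefficient therefore never changes, and there is no multiplier to find and no cancellation to check. The induction involves no computation with the particular step size (Remark~\ref{rem_steps}). Second, the errors are absorbed before the iteration is considered, so the method is analyzed only once.

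Young's inequality, first-order optimality and Jensen's inequality remain. The three-point property is not quoted, but its content is the single line \eqref{recenter}, which is the definition of $V_m$. Unrolling the induction at $x=x_*$ gives back the usual telescoped inequality. The gain thus comes from the structure of the argument and not from a new inequality. It is modest for Theorem~\ref{theo_exact} alone and larger for Theorem~\ref{theo_inexact}.

The closest arguments based on models are those of \cite{Ito} and \cite{GL}. Up to normalization and an additive constant, the function $m$ in \eqref{model} is the right side of condition (A2) in \cite{Ito} with zero scaling parameters. There it is part of a general framework of auxiliary functions, weights and scalings. In \cite{GL} the setting is Euclidean, and the method is first shown to coincide with a dual averaging scheme whose model records a normal vector for each projection. Taking \eqref{output} as the induction hypothesis makes both constructions unnecessary for the present theorems, because one number and one point carry all that is needed from the past.

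The following example shows that Lemma~\ref{lem} is sharp at every iteration.

\begin{example}
Let $\psi(x)=\frac12\|x\|_2^2$ and $f(x)=\|x\|_2+\frac{\mu}{2}\|x\|_2^2$ on a Euclidean ball $Q$ of radius at least $1/\mu$ centered at $x_*=0$. Take $\nu=\mu$, $a_k=f(x_k)$ and $p_k=s_k+\mu x_k$, where $\|s_k\|_2\leq1$ and $\langle s_k,x_k\rangle=\|x_k\|_2$. Then \eqref{input} is an equality at $x=0$. The point
\[
    x_k-\gamma_kp_k=(1-\tau_k)x_k+\tau_k(-s_k/\mu)
\]
lies in $Q$, so it equals $x_{k+1}$. Hence $\nabla m(x_{k+1})=0$ and $m(x_{k+1})=\widehat b_k$. By induction, \eqref{output} is an equality at $x_*$ for every $k$.
\end{example}

\section{Conclusions}

In this paper, we reproved the Lipschitz-free estimates of \cite{AS} for mirror descent, with the same hypotheses, step sizes and constants. All of them follow from the lower bound \eqref{output}, which is preserved by one convex combination per iteration. Exact, relatively inexact and absolutely inexact subgradients differ only in the data supplied to this bound.

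\end{document}
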